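\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hVar}{\widehat{\mathrm{Var}}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vb}{\bar V}
\newcommand{\Qb}{\bar Q}

\title{A Short Regret Analysis of Adaptive Batching\\ Via Counting and Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit episodic reinforcement learning in which an agent may inspect the outcomes of its next $\ell$ steps before taking them. Merlis showed that his optimistic algorithm, AL-UCB, competes with the best adaptive batching policy with regret $O(\sqrt{H^3SK\ell}\,L+H^3S^2\ell L^2)$, where $L$ is a logarithmic factor. We give a short proof of this theorem for the unchanged algorithm, with every tail bound derived from Markov's inequality. We replace the covering argument by a count of the value functions that the algorithm can output. We replace the variance comparisons, the law of total variance and the error recursion by one telescoping identity. A small variation of the proof also removes a factor of $H$ from the second term.
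\end{abstract}

\section{Introduction}
A reinforcement learning (RL) agent usually finds out what an action does only after playing it. Forecasts change this order: a driver with a traffic report knows what each nearby route will cost before choosing one. Lookahead models capture such situations by revealing in advance the rewards and transitions that every action sequence would produce over the next few steps.

Merlis \cite{merlis26} proposed to consume this information in batches whose lengths depend on the current state. His main theorem is a regret bound for learning the best policy of this kind. What complicates its proof is that a lookahead observation ranges over an enormous, possibly continuous, set. The usual tabular analysis estimates each outcome probability separately, and so it does not apply.

In this work, we prove the same theorem from two elementary observations. First, once the samples are drawn, the optimistic value function is determined by two integers per state and step, so a finite union bound covers all of its possibilities. Second, both variances that arise in the analysis are controlled by increments of squared value functions, and these telescope along an episode. The second observation saves a factor of $H$, which is exactly what the first one costs. The argument uses no lemma from the RL literature.

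\subsection{Related Work}
Regret with one step of lookahead was analyzed in \cite{merlis24}. The model, the algorithm and the theorem considered here are all due to \cite{merlis26}, which contains the only earlier proof that we know of. Pla et al.\ later obtained PAC bounds for discounted problems with exogenous contexts \cite{pla26a}, and regret bounds for discounted problems with a rolling lookahead window \cite{pla26b}. In the latter, the agent sees a transition from every state--action pair and need not explore, so the result does not cover our setting.

Our techniques have precedents in tabular RL without lookahead. Like \cite{merlis26}, we follow Azar et al.\ \cite{azar17} in proving optimism and then separating the error at the optimal value from a correction term. Zhang et al.\ \cite{zhang24} restore independence by enumerating \emph{profiles} of visit counts, and use doubling updates to keep the number of count histories small. We borrow their idea and its name. Our profiles describe a single episode, record only the maximizing choices, and are applied only to the correction term, so we need no doubling. Telescoping squared values to bound variances is also known \cite{zhang21,zhou23,lee25,goo26}; our use is closest to that of Lee and Oh \cite{lee25}. Our optimism proof is an approximate form of the monotonicity argument of \cite{zhang21}, obtained from the triangle inequality for standard deviations as used in \cite{zanette19}.

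Finally, our two auxiliary probability lemmas are of familiar types. Lemma~\ref{lem:scalar} is an empirical Bernstein inequality \cite{audibert09,maurer09} with loose constants, proved with the estimate $\ln(1+u)\ge u-u^2$ used in \cite{cesa07}. Lemma~\ref{lem:counts} relates visit probabilities to visit counts, in the spirit of \cite{dann17}. We prove both directly.

\section{Setting}
We use the model of \cite{merlis26}. There are $S$ states and finitely many actions, and an episode has $H$ steps. At step $h$, the environment draws a reward in $[0,1]$ and a next state for every state--action pair. The joint law of these draws is unknown and may depend on $h$. Draws at different steps or in different episodes are independent. We write $[n]=\{1,\dots,n\}$ and $n\vee1=\max\{n,1\}$.

\textbf{Lookahead information.} A \emph{node} is a pair $z=(h,s)$ of a step $h\in[H+1]$ and a state. A \emph{batch} is a pair $x=(z,B)$ with $h\le H$ and $B\in[\ell_h]$, where $\ell_h=\min\{\ell,H-h+1\}$. There are at most $SH\ell$ batches. Playing $x$ reveals the lookahead $I$, which lists the realized trajectory from $z$ under each sequence $\phi$ of $B$ actions. In particular, $I$ determines the total reward $r(\phi,I)\in[0,B]$ of the sequence and the node $z'(\phi,I)$ that it reaches at step $h+B$. We denote the law of $I$ by $\mathcal I_x$, and the mean and variance under this law by $\E_x$ and $\Var_x$.

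\section{Adaptive Batching Policies}
At a node $z$, an adaptive batching policy (ABP) selects a length $B$ as a function of $z$ and observes the lookahead $I$ of $(z,B)$. It then executes a sequence $\phi$ that depends on $(z,I)$, and repeats from $z'(\phi,I)$ until step $H+1$. Different batches of an episode involve disjoint steps. Hence, given everything observed so far, the lookahead of a new batch $x$ has law $\mathcal I_x$.

\textbf{Values and regret.} Let $V^\pi(z)$ be the expected remaining reward of an ABP $\pi$ that starts a batch at $z$, and let $V^*=\sup_\pi V^\pi$. Episode $k$ begins at a node $z_1^k=(1,s_1^k)$, which an adversary may choose based on the past. A learner that plays $\pi^k$ in episode $k$ has regret
\[
\Reg(K)=\sum_{k=1}^K\bigl(V^*(z_1^k)-V^{\pi^k}(z_1^k)\bigr).
\]

\subsection{Optimal Planning}
For a batch $x=((h,s),B)$ and a function $V$ on nodes, define
\[
F_x^V(I)=\max_\phi\bigl\{r(\phi,I)+V(z'(\phi,I))\bigr\}.
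\]
This depends only on the values of $V$ at step $h+B$, and is nondecreasing in them. Call $V$ \emph{admissible} if $0\le V(t,\cdot)\le H-t+1$ for all $t$. In that case, $0\le F_x^V\le H-h+1$. Clearly, $V^*$ is admissible. We abbreviate $f_x=F_x^{V^*}$ and reprove the Bellman equation of \cite{merlis26}.

\begin{proposition}\label{prop:bellman}
For every node $z=(h,s)$ with $h\le H$, we have $V^*(z)=\max_{B\in[\ell_h]}\E_{(z,B)}[f_{(z,B)}]$.
\end{proposition}
\begin{proof}
Define $W$ backwards by $W(H+1,\cdot)=0$ and $W(z)=\max_B\E_{(z,B)}[F_{(z,B)}^W]$. Conditioning on the lookahead of the first batch $x$ gives $V^\pi(z)=\E_x[r+V^\pi(z')]$. By backward induction, $V^\pi\le W$, with equality for the ABP that always takes a maximizing $B$ and $\phi$. Thus $W=V^*$.
\end{proof}

\section{Learning with AL-UCB}
Let $n_x^k<k$ be the number of times that batch $x$ was played before episode $k$. For a confidence level $\delta\in(0,1)$, set
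\[
L_k=\ln\frac{18SH\ell k^3(k+1)}{\delta}\ge1,\qquad \eps_x^k=\frac{L_k}{n_x^k\vee1}.
\]
For a function $X$ of the lookahead, let $\hE[X]$ be its average over the $n_x^k$ observations of $x$ (zero if there are none), and let $\hVar(X)=\hE[X^2]-\hE[X]^2$. Suppressing the indices $x$ and $k$, put
\begin{equation}\label{eq:U}
U(X)=\hE[X]+\sqrt{8\eps\,\hVar(X)}.
\end{equation}
Before episode $k$, AL-UCB sets $\Vb^k(H+1,\cdot)=0$ and computes, for $h=H,\dots,1$, all $z=(h,s)$ and all $x=(z,B)$,
\begin{equation}\label{eq:alg}
\Qb^k(x)=\min\bigl\{U(F_x^{\Vb^k})+11H\eps_x^k,\;H-h+1\bigr\},\qquad
\Vb^k(z)=\max_{B\in[\ell_h]}\Qb^k(z,B).
\end{equation}
The function $\Vb^k$ is admissible. The policy $\pi^k$ selects a length that attains the maximum in \eqref{eq:alg}, and then a sequence that attains the maximum in $F_x^{\Vb^k}(I)$. Ties are broken by any rule fixed before the episode. This is the algorithm of \cite{merlis26}, including all of its constants.

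\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, AL-UCB satisfies, for all $K\ge1$,
\[
\Reg(K)\le 25\sqrt{H^3SK\ell}\;L_K+486\,H^3S^2\ell\,L_K^2 .
\]
\end{theorem}
We have $L_K\le10\ln(SH\ell K/\delta)$ unless $SH\ell K=1$, in which case the regret is zero. Theorem~\ref{thm:main} therefore gives the bound of \cite{merlis26}, logarithmic factors included. The complete proof is in Appendices~\ref{app:data}--\ref{app:scalar}; we outline it here.

The obstacle is the correction $\Delta=F_x^{\Vb^k}-f_x$, which is nonnegative by optimism. It depends on the data, so a concentration bound for a fixed function does not apply to it. However, $\Vb^k$ can be recomputed from the samples if we are told, at each node, which length attained the maximum and how many samples that length had. There are at most $(\ell k)^{SH}$ such descriptions. For a fixed description, the values after step $h$ do not involve the samples of step $h$ at all. A union bound over descriptions yields
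\[
U(\Delta)\le\E_x[\Delta]+\frac{\Var_x(\Delta)}{4H}+O(H^2S\eps).
\]

We then keep the variance in this bound, rather than replacing it by $H\,\E_x[\Delta]$. Let $D=\Vb^k-V^*$, and let $\eta\ge0$ be the amount by which $\Vb^k(z)$ exceeds the true mean of $F_x^{\Vb^k}$ at the selected batch. Then
\[
\Var_x(\Delta)\le\E_x[D(z')^2]-D(z)^2+2H\eta .
\]
After division by $4H$, the last term is half of the quantity we want to bound, and is absorbed. The other two terms telescope to a nonpositive number. The same calculation, with $H-V^*$ in place of $D$, shows that the variances of $f_x$ along an episode have expected sum at most $H^2$.

\textbf{Comparison to the original proof.} The analysis in \cite{merlis26} works under five families of good events. It proves a uniform concentration lemma by covering, and a law of total variance for ABPs. It imports the Bernstein and Freedman inequalities, a concentration bound for empirical variances, a bonus monotonicity lemma and two variance comparison lemmas. These feed a recursion that loses a factor of $1+O(1/H)$ per batch. None of these results is used here. In particular, we never consider the variance of $V^{\pi^k}$, and the realized trajectories enter the regret calculation only through the counts.

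\section{Conclusions and Future Work}
We derived the regret bound of AL-UCB from a scalar Chernoff bound, a supermartingale for the counts and a telescoping identity. The proof uses only that a batch reveals a fresh random menu of rewards and later nodes. Appendix~\ref{app:sharper} shows that the second term can be lowered to $O(H^2S^2\ell L_K^2)$. Whether the factor $\sqrt\ell$ in the leading term is necessary, a question raised in \cite{merlis26}, is not addressed by our argument.

\appendix

\section{Data Generation and Notation}\label{app:data}
For each batch $x$, draw in advance an infinite i.i.d.\ sequence from $\mathcal I_x$, called the \emph{stack} of $x$, independently across batches. The $i$-th play of $x$ reveals the $i$-th entry of its stack. Each new observation has law $\mathcal I_x$ given the past, so the law of the interaction is unchanged (cf.\ \cite[Section 4.6]{lattimore20}).

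When $k$ and $x$ are clear, we drop them and write
\[
f=f_x,\qquad g=F_x^{\Vb^k},\qquad \Delta=|g-f|,\qquad \sigma^2=\Var_x(f).
\]
The functions $f,g,\Delta$ take values in $[0,H]$. The operators $\E_x$ and $\Var_x$ always integrate over a fresh lookahead, with $\Vb^k$ held fixed.

We need two properties of $U$. For all $X,Y$ and $m>0$,
\begin{equation}\label{eq:Uprops}
U(X+Y)\le U(X)+U(Y),\qquad U(X)\le\hE\bigl[X+X^2/m\bigr]+2m\eps .
\end{equation}
The first is the triangle inequality for standard deviations. The second follows from $\hVar(X)\le\hE[X^2]$ and $\sqrt{8\eps v}\le v/m+2m\eps$.

\section{Good Events}
\subsection{The First Good Event -- Counting Value Functions}
\begin{lemma}\label{lem:good}
With probability at least $1-\delta/2$, for all $k$ and $x$ with $n_x^k\ge1$,
\begin{align}
-6H\eps\le U(f)-\E_x[f]&\le7\sigma\sqrt\eps+6H\eps,\label{eq:good1}\\
U(\Delta)-\E_x[\Delta]&\le\frac{\Var_x(\Delta)}{4H}+64H^2S\eps.\label{eq:good2}
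\end{align}
\end{lemma}
\begin{proof}
Fix $k$, $x$ and an integer $1\le n<k$. Evaluate $U$ on the first $n$ entries of the stack of $x$, with $\eps=L_k/n$. We use the scalar bounds of Lemma~\ref{lem:scalar} in Appendix~\ref{app:scalar}. The function $f$ is deterministic. By part (b), and by part (a) with $m=\sigma/\sqrt\eps+2H$ and $c=1$, inequality \eqref{eq:good1} fails with probability at most $(n+1)e^{-L_k}$.

A \emph{profile} $p$ assigns to each node $z=(h,s)$ with $h\le H$ a length $B_z\in[\ell_h]$ and a count $n_z\in\{0,\dots,k-1\}$. There are at most $(\ell k)^{SH}\le e^{SHL_k}$ profiles. Define $V^p$ by the recursion \eqref{eq:alg} with two changes at each node $z$: take the length $B_z$ instead of maximizing, and take as data the first $n_z$ entries of the stack of $(z,B_z)$, with $n_z$ as the count. Every $V^p$ is admissible. By backward induction, $\Vb^k=V^p$ for the profile that lists the algorithm's maximizing lengths and their counts.

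For a fixed $p$, the function $|F_x^{V^p}-f|$ takes values in $[0,H]$ and is determined by the stacks of batches that start at later steps than $x$. These are independent of the stack of $x$. Condition on them and apply Lemma~\ref{lem:scalar}(a) with $m=16H$ and $c=2SH$, noting that $(c+2)m\le64H^2S$. This function then violates \eqref{eq:good2} with probability at most $e^{-2SHL_k}$. The probability that some profile gives a violation is therefore at most $e^{-L_k}$.

The failure probability for the triple $(k,x,n)$ is at most $(n+2)e^{-L_k}\le(k+1)e^{-L_k}$. Summing over all triples gives at most
\[
\sum_{k\ge1}SH\ell\,k(k+1)e^{-L_k}=\sum_{k\ge1}\frac{\delta}{18k^2}\le\frac\delta2.\qedhere
\]
\end{proof}

\subsection{Optimism}
\begin{lemma}\label{lem:optimism}
On the event of Lemma~\ref{lem:good}, $\Vb^k\ge V^*$ for all $k$.
\end{lemma}
\begin{proof}
Both functions vanish at step $H+1$. Assume the claim at all steps after $h$. By Proposition~\ref{prop:bellman}, it suffices to show $\Qb^k(x)\ge\E_x[f]$ for each batch $x$ starting at step $h$. This is clear if $\Qb^k(x)=H-h+1$, which includes the case $n_x^k=0$. Otherwise, note that $X=f-g\in[-H,0]$ by the induction hypothesis, so $X+X^2/H\le0$. By \eqref{eq:good1}, and by \eqref{eq:Uprops} with $m=H$,
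\[
\E_x[f]\le U(f)+6H\eps\le U(g)+U(X)+6H\eps\le U(g)+8H\eps\le\Qb^k(x).\qedhere
\]
\end{proof}

\subsection{The Second Good Event -- Visit Counts}
Let $\mathcal F_k$ be the history at the start of episode $k$, including $z_1^k$ and $\pi^k$. Let $q_x^k$ be the probability, given $\mathcal F_k$, that batch $x$ is played in episode $k$.

\begin{lemma}\label{lem:counts}
With probability at least $1-\delta/2$, for all $K\ge1$,
\[
\Gamma_K:=\sum_{k=1}^K\sum_xq_x^k\eps_x^k\le3SH\ell L_K^2 .
\]
\end{lemma}
\begin{proof}
Fix $x$ and drop it from the notation. A batch is played at most once per episode, so
\[
\E\Bigl[\frac1{n^{k+1}+1}\Bigm|\mathcal F_k\Bigr]
=\frac1{n^k+1}\Bigl(1-\frac{q^k}{n^k+2}\Bigr)
\le\frac1{n^k+1}\exp\Bigl(-\frac{q^k}{n^k+2}\Bigr).
\]
Put $G_K=\sum_{k\le K}q^k/(n^k+2)$. Then $e^{G_K}/(n^{K+1}+1)$ is a supermartingale that starts at $1$. As $n^{K+1}\le K$, Markov's inequality gives $\Pr(G_K>L_K)\le(K+1)e^{-L_K}$. Over all $x$ and $K$, these probabilities sum to at most $\sum_K\delta/(18K^3)\le\delta/2$. The claim follows since $\eps_x^k\le3L_K/(n_x^k+2)$ for $k\le K$.
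\end{proof}

\section{Regret Analysis}\label{app:regret}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the events of Lemmas~\ref{lem:good} and~\ref{lem:counts}. Fix an episode $k$ and drop its index. By Lemma~\ref{lem:optimism}, $D=\Vb-V^*$ takes values in $[0,H]$, and $g=f+\Delta$.

Consider a node $z$ and the batch $x=(z,B)$ that $\pi^k$ selects there. Let $r$ and $z'$ be the reward and the end node of the sequence that $\pi^k$ executes, viewed as functions of the lookahead. Define the \emph{surplus} (the term is from \cite{simchowitz19}) by
\[
\eta_x=\max\bigl\{0,\;\Vb(z)-\E_x[f+\Delta]\bigr\}.
\]

\textbf{Bounding the variances.} The executed sequence attains the maximum in $g$ and is a candidate in the maximum that defines $f$. Thus $g=r+\Vb(z')$ and $f\ge r+V^*(z')$. Also, $\E_x[f]\le V^*(z)$ by Proposition~\ref{prop:bellman}. Consequently,
\begin{equation}\label{eq:ranges}
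\begin{aligned}
0&\le H-f\le H-V^*(z'), &\qquad \E_x[H-f]&\ge H-V^*(z)\ge0,\\
0&\le\Delta\le D(z'), & \E_x[\Delta]&\ge D(z)-\eta_x .
\end{aligned}
\end{equation}
The last inequality implies $D(z)^2-\E_x[\Delta]^2\le2H\eta_x$, because $0\le D(z)+\E_x[\Delta]\le2H$. Applying $\Var(X)=\E[X^2]-\E[X]^2$ to $H-f$ and to $\Delta$, we get
\begin{align}
\sigma_x^2&\le\E_x\bigl[(H-V^*(z'))^2\bigr]-(H-V^*(z))^2,\label{eq:varf}\\
\Var_x(\Delta)&\le\E_x\bigl[D(z')^2\bigr]-D(z)^2+2H\eta_x.\label{eq:varD}
\end{align}

\textbf{Bounding the surplus.} By \eqref{eq:alg} and \eqref{eq:Uprops}, $\Vb(z)\le U(f)+U(\Delta)+11H\eps_x$. If $n_x\ge1$, then \eqref{eq:good1} and \eqref{eq:good2} give
\begin{equation}\label{eq:surplus0}
\eta_x\le7\sigma_x\sqrt{\eps_x}+81H^2S\eps_x+\frac{\Var_x(\Delta)}{4H}.
\end{equation}
This also holds if $n_x=0$, since then $\eta_x\le H\le H\eps_x$. Substitute \eqref{eq:varD}, move $\eta_x/2$ to the left and multiply by two:
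\begin{equation}\label{eq:surplus}
\eta_x\le14\sigma_x\sqrt{\eps_x}+162H^2S\eps_x+\frac{\E_x[D(z')^2]-D(z)^2}{2H}.
\end{equation}

\textbf{Summing over an episode.} The following sums range over the batches $x=(z,B)$ that $\pi^k$ selects; all others have $q_x=0$. Each batch starts where the previous one ended. Hence, for any function $W$ on nodes that equals a constant $w$ at step $H+1$,
\begin{equation}\label{eq:telescope}
\sum_xq_x\bigl(\E_x[W(z')]-W(z)\bigr)=w-W(z_1).
\end{equation}
We use this identity three times. With $W=(H-V^*)^2$, it turns \eqref{eq:varf} into $\sum_xq_x\sigma_x^2\le H^2$. With $W=D^2$, it shows that the last term of \eqref{eq:surplus} has a nonpositive $q$-weighted sum. With $W=\Vb$, and since $V^{\pi^k}(z_1)=\sum_xq_x\E_x[r]$, it gives the equality in
\[
\Vb(z_1)-V^{\pi^k}(z_1)=\sum_xq_x\bigl(\Vb(z)-\E_x[g]\bigr)\le\sum_xq_x\eta_x
\le\sum_xq_x\bigl(14\sigma_x\sqrt{\eps_x}+162H^2S\eps_x\bigr).
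\]

\textbf{Summing over episodes.} By optimism, the left side is at least the regret of episode $k$. The Cauchy--Schwarz inequality over the pairs $(k,x)$ and Lemma~\ref{lem:counts} now yield
\[
\Reg(K)\le14\sqrt{KH^2\,\Gamma_K}+162H^2S\,\Gamma_K
\le25\sqrt{H^3SK\ell}\;L_K+486H^3S^2\ell L_K^2.\qedhere
\]
\end{proof}

\subsection{Regret With a Smaller Second Term}\label{app:sharper}
This subsection is not needed for Theorem~\ref{thm:main}. If we discretize the values, as \cite{merlis26} does, instead of counting profiles, then the factor of $H$ saved by telescoping improves the bound.

\begin{proposition}
Theorem~\ref{thm:main} also holds with the second term $510\,H^2S^2\ell L_K^2$.
\end{proposition}
\begin{proof}
In Lemma~\ref{lem:good}, replace the functions indexed by profiles with the deterministic functions $\Delta_v=F_x^{V^*+v}-f\in[0,H]$, where $v\in\{0,H/k,\dots,H\}^S$ is added to $V^*$ at the step where $x$ ends. There are at most $(k+1)^S\le e^{SL_k}$ of them. So $c=2S$ suffices, and each $\Delta_v$ satisfies \eqref{eq:good2} with last term $64HS\eps$. Lemma~\ref{lem:optimism} uses only \eqref{eq:good1} and is unaffected.

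In the regret analysis, take $\Delta=\Delta_v$, where $v$ is $D$ rounded down to multiples of $H/k$. The remainder $\rho=g-f-\Delta$ lies in $[0,H/k]$. Since $\rho\ge0$, both \eqref{eq:ranges} and $\Vb(z)-\E_x[g]\le\eta_x$ remain true. The bound on $\Vb(z)$ gains the term $U(\rho)\le2H/k+2H\eps\le4H\eps$, by \eqref{eq:Uprops} with $m=H$. Thus \eqref{eq:surplus0} holds with $85HS$ in place of $81H^2S$, and the rest is unchanged.
\end{proof}

\section{A Scalar Concentration Result}\label{app:scalar}
\begin{lemma}\label{lem:scalar}
Let $X\in[0,H]$ have mean $\mu$ and variance $\sigma^2$. Compute $U(X)$ by \eqref{eq:U} from $n\ge1$ independent samples, with $\eps=L/n$ for some $L\ge1$.
\begin{enumerate}
\item[(a)] For fixed $m\ge2H$ and $c>0$, with probability at least $1-e^{-cL}$,
\[U(X)-\mu\le4\sigma^2/m+(c+2)m\eps.\]
\item[(b)] With probability at least $1-ne^{-L}$, we have $U(X)-\mu\ge-6H\eps$.
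\end{enumerate}
\end{lemma}
\begin{proof}
For $|u|\le1/2$,
\[
e^{u+u^2}\le1+u+4u^2\qquad\text{and}\qquad e^{-u-u^2}\le1-u.
\]
The first inequality follows from $e^w\le1+w+w^2$ for $w\le1$, and the second from the series of $\ln(1-u)$. Let $Y=X-\mu$ and $T_m=\hE[Y+Y^2/m]$, where $m\ge2H$. Taking $u=Y/m$ and using independence, we get $\E[e^{nT_m/m}]\le e^{4n\sigma^2/m^2}$ and $\E[e^{-nT_m/m}]\le1$. By Markov's inequality,
\[
\Pr\bigl(T_m>4\sigma^2/m+cm\eps\bigr)\le e^{-cL},\qquad \Pr\bigl(T_m<-m\eps\bigr)\le e^{-L}.
\]
Part (a) follows, since $U(X)-\mu=U(Y)\le T_m+2m\eps$ by \eqref{eq:Uprops}.

For (b), with probability at least $1-ne^{-L}$ we have $T_m\ge-m\eps$ for all $m\in\{4H,8H,\dots,4nH\}$. Write $d=\mu-\hE[X]\le H$ and $\hat\sigma^2=\hVar(X)$, so that $T_m=-d+(\hat\sigma^2+d^2)/m$. There is nothing to prove if $d\le0$. Otherwise $d^2/m\le d/4$, and so $\frac34d\le\hat\sigma^2/m+m\eps$ for each listed $m$. Since $\hat\sigma/\sqrt\eps\le H\sqrt n$, one of these values of $m$ lies between $\hat\sigma/\sqrt\eps$ and $\hat\sigma/\sqrt\eps+4H$. For that value,
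\[
d\le\tfrac43\bigl(2\hat\sigma\sqrt\eps+4H\eps\bigr)\le\sqrt{8\eps}\,\hat\sigma+6H\eps,
\]
which is (b).
\end{proof}

\end{document}
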